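\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\OPT}{\mathrm{Opt}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{A Short Proof of Approximate Strong Revenue Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an auctioneer designs Myerson's auction for a prior that slightly underestimates the bidders' values. How far can the actual revenue fall below the predicted revenue? Chen, Huang, Majdi, and Yan (2022) bounded the loss by $\epsilon$ when the two distributions are $\epsilon$-close. We give a simpler proof. Under downward-closed constraints it takes a few lines. Under arbitrary constraints, where the original argument has a gap, two short lemmas give the stronger bound $\epsilon^2$. Their theorem also has a second bound, for uniformly close distributions. The same few lines prove it under downward-closed constraints. We show that it is false in general, and we supply a corrected bound. As applications, we reprove their characterization of matroids and their sample complexity bound for downward-closed auctions.
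\end{abstract}

\section{Introduction}

An auctioneer faces $n$ bidders with independent private values. It may serve them in any way that a given constraint allows, and it wants to maximize its expected revenue. Myerson~\cite{Myerson} solved this problem for a known prior: turn each bid into an \emph{ironed virtual value}, choose the feasible allocation with the largest virtual welfare, and charge threshold prices.

The constraint is \emph{downward-closed} if a bidder can always be dropped, as when the supply is limited. It is not downward-closed if, for example, some bidders are bundled and must be served together. In that case the auction may serve a bidder whose virtual value is negative.

\subsection{Underestimated Priors and Revenue Monotonicity}

Let the auction be designed for a prior $\tD$, and let the values come from a stochastically larger distribution $D$. Does the auctioneer still collect what $\tD$ predicts? Devanur, Huang, and Psomas~\cite{DHP} proved that it does under matroid constraints, a property called \emph{strong revenue monotonicity}. Chen, Huang, Majdi, and Yan~\cite{CHMY} showed that every other downward-closed set system violates this property. Their main positive result \cite[Theorem~3.5]{CHMY} is an approximate version. For any constraint of rank $k$ and any $0<\epsilon\le1$, it asserts:
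\begin{enumerate}
\item[(A)] If $D$ and $\tD$ are $\epsilon$-close, the loss in revenue is at most $\epsilon$.
\item[(B)] If $D$ and $\tD$ are uniformly $\epsilon$-close, the loss is at most $\sqrt{n/k}\cdot\epsilon$.
\end{enumerate}
Section~\ref{sec:prelim} gives the definitions.

We know of no proof besides the original one. It reduces to regular priors by rounding values, and expands both revenues over quantiles and allocation levels. It then compares the virtual values of the two distributions through a single-bidder lemma \cite[Lemma~3.6]{CHMY}, whose proof uses truncated auxiliary distributions and a case analysis at the monopoly price. That lemma assumes a nonnegative virtual value at the bidder's threshold, but it is applied at all thresholds. The assumption is harmless under downward-closed constraints, and can fail otherwise.

\paragraph{Our Contribution.}
We work with the virtual values of $\tD$ alone, and we do not use revenue curves beyond Myerson's theorem. The starting point is an exact formula for the loss, Eqn.~\eqref{eq:loss}. If the auction never serves a negative virtual value, both (A) and (B) follow from it at once, because a bidder's payment and its virtual welfare are monotone in its value.

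For arbitrary constraints we prove (A) in full, with $\epsilon$ improved to $\epsilon^2$. One lemma bounds the loss by a second-order difference of the expected maximum virtual welfare. Another bounds that difference using convexity.

Assertion (B) cannot be proved as stated: it is false for bundled bidders (Theorem~\ref{thm:example}). The same two lemmas give a valid replacement. The other results of~\cite{CHMY} invoke only (A), so the counterexample does not affect them. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\caption{Upper bounds on the loss in revenue.}
\label{tab}
\begin{tabular}{llll}
\toprule
Closeness & Constraint & Stated in \cite{CHMY} & Theorem~\ref{thm:main} \\
\midrule
$\epsilon$-close & arbitrary & $\epsilon$ & $\epsilon^2$ \\
uniformly $\epsilon$-close & downward-closed & $\sqrt{n/k}\cdot\epsilon$ & $\sqrt{n/k}\cdot\epsilon$ \\
uniformly $\epsilon$-close & arbitrary & $\sqrt{n/k}\cdot\epsilon$ (false) & $\sqrt{nk}\cdot\epsilon$ \\
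\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Several ingredients come from earlier work. The comparison of virtual welfare under $D$ and $\tD$, and the use of Cauchy--Schwarz against the rank in Lemma~\ref{lem:first}, are from~\cite{CHMY}. So are the bundled constraint in Section~\ref{sec:example}, the three-bidder idea in Section~\ref{sec:matroid}, and the auxiliary auction in Section~\ref{sec:samples}.

Arsenis, Drosis, and Kleinberg~\cite{ADK} studied misspecified bidders in matroid auctions. They used the fact that a virtual value is at most the value to show that a winner's payment covers the virtual value it displaces. Lemma~\ref{lem:externality} is a form of this idea for arbitrary constraints. The resulting bound resembles the formula for VCG revenue, whose monotonicity Ausubel and Milgrom~\cite{AM} related to submodularity, and Dughmi, Roughgarden, and Sundararajan~\cite{DRS} to matroids. Lemma~\ref{lem:second} differentiates a multilinear extension along a line, as is standard in submodular optimization~\cite{CCPV}.

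Cole and Roughgarden~\cite{CR} initiated the study of the sample complexity of Myerson's auction. Guo, Huang, and Zhang~\cite{GHZ} obtained nearly tight bounds for matroids from strong revenue monotonicity. Brustle, Cai, and Daskalakis~\cite{BCD} studied the robustness of single-item auctions to uniformly close priors.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations.}
A distribution on the line and its CDF share a symbol. We write $f(D)$ for the expectation of $f$ under $D$. Throughout, $D$ and $\tD$ are product distributions on $[0,1]^n$ with $D\succeq\tD$, meaning $D_i\le\tD_i$ pointwise for all $i$. The effect of replacing only bidder $i$'s distribution is denoted by
\[
\Delta_i f = f(D)-f(\tD_i,D_{-i}) .
\]
By dominance, $\Delta_i f\ge0$ whenever $f$ is nondecreasing in $v_i$.

\subsection{Single-parameter Auctions}

The feasible allocations form a compact set $\X\subseteq[0,1]^n$ of \emph{rank} $k=\max_{x\in\X}\sum_i x_i>0$. It is \emph{downward-closed} if $0\le y\le x\in\X$ implies $y\in\X$. A set system is identified with the convex hull of its indicator vectors. A bidder with value $v_i$, allocation $x_i$, and payment $p_i$ has utility $v_ix_i-p_i$.

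\paragraph{Optimal Auction.}
Let $\varphi_i$ be the ironed virtual value function of $\tD_i$. That is, $\varphi_i(v)$ is the right derivative of the ironed revenue curve at quantile $1-\tD_i(v)$, and is $-\infty$ at quantile $1$. Myerson's auction for $\tD$ chooses an allocation $x(v)\in\X$ maximizing $\sum_i x_i\varphi_i(v_i)$, with ties broken by a fixed rule that sees only the virtual values. Let $p_i(v)$ be its payments and let $M=\sum_i p_i$ be its revenue. We use the following standard facts~\cite{Myerson}; see also \cite[Section~2.2]{ADK}.
\begin{enumerate}
\item[(F1)] The function $\varphi_i$ is nondecreasing, $\varphi_i(v)\le v$, and $\varphi_i(\tD_i)\ge0$.
\item[(F2)] The auction is truthful. Both $x_i$ and $p_i$ are nondecreasing in $v_i$, and $0\le p_i\le x_i$.
\item[(F3)] For any fixed $v_{-i}$, the functions $p_i$ and $x_i\varphi_i$ have the same expectation over $v_i\sim\tD_i$.
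\item[(F4)] $M(\tD)$ equals the optimal revenue $\OPT(\tD)$.
\end{enumerate}
Fact (F3) reflects the usual normalization, in which the bottom of the support gets zero utility. By (F1) and dominance, the virtual values are integrable under both $\tD$ and $D$. We therefore consider only profiles at which they are finite.

The maximum virtual welfare, as a function of virtual values and of values respectively, is
\[
W(z)=\max_{x\in\X}\sum_i x_iz_i , \qquad V(v)=W\big(\varphi_1(v_1),\dots,\varphi_n(v_n)\big) .
\]
The function $W$ is convex and nondecreasing. We want to bound $\Loss=M(\tD)-M(D)$. \emph{Strong revenue monotonicity} means that $\Loss\le0$ for all $D\succeq\tD$.

\subsection{Closeness of Distributions}

Let $h_i=\tD_i-D_i\ge0$. Following~\cite{CHMY}, the distributions are \emph{$\epsilon$-close} if for all $i$, pointwise,
\[
h_i\le\sqrt{\min\big\{D_i(1-D_i),\,\tD_i(1-\tD_i)\big\}\cdot\frac{\epsilon^2}{4nk}}+\frac{\epsilon^2}{2nk} .
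\]
They are \emph{uniformly $\epsilon$-close} if $h_i\le\epsilon/\sqrt{nk}$ for all $i$.

Both conditions imply $h_i\le\max\{\sqrt{\beta D_i(1-D_i)},\,\beta\}$, with $\beta=\epsilon^2/(nk)$ in the first case and $\beta=\epsilon/\sqrt{nk}$ in the second. The product $\tD_i(1-D_i)=h_i+D_i(1-\tD_i)$ is at least both $D_i(1-D_i)$ and $h_i$. Hence
\begin{equation}
\label{eq:close}
h_i^2\le\beta\,\tD_i(1-D_i) .
\end{equation}
By taking left limits, these bounds apply to the probabilities of any \emph{initial interval}, $[0,a]$ or $[0,a)$.

\section{Strong Revenue (Non-)Monotonicity}

\subsection{Counterexample to the Uniform Bound}
\label{sec:example}

We first show that (B) needs an assumption on the constraint. The main proof, in Section~\ref{sec:main}, does not depend on this example.

\paragraph{Example (Bundled Bidders).}
Either all $n\ge2$ bidders are served or none is, so $k=n$. Under $D$ every value is $1$. Under $\tD$ each value is $\ell=1-2\epsilon/3$ with probability $\epsilon/n$, and is $1$ otherwise.

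\begin{theorem}
\label{thm:example}
For any $0<\epsilon\le1$, these distributions are uniformly $\epsilon$-close and $\Loss\ge n\epsilon^2/33$. Thus (B) fails once $n>33/\epsilon$.
\end{theorem}

\begin{proof}
The CDFs differ by at most $\epsilon/n=\epsilon/\sqrt{nk}$. The virtual values are $\varphi_i(1)=1$ and $\varphi_i(\ell)=1-2n/3$. If $m$ bidders have value $\ell$, the virtual values sum to $n(1-2m/3)$, so the bundle is served exactly when $m\le1$.

Under $D$, any one bidder could bid $\ell$ and still be served. Hence $M(D)=n\ell$. Under $\tD$, the number $m$ is binomial with mean $\epsilon$, and (F3) gives
\[
M(\tD)=n\E(1-2m/3)^+=n\ell+n\E(2m/3-1)^+\ge n\ell+\frac n3\Pr[m=2] .
\]
Finally, $\Pr[m=2]=\binom n2(\epsilon/n)^2(1-\epsilon/n)^{n-2}\ge\epsilon^2/(4e)$, and $12e<33$.
\end{proof}

The example involves no ties. Replacing $D_i$ by $(1-\eta)D_i+\eta\tD_i$ for a small $\eta>0$ shows that (B) fails even for distributions with the same support.

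\subsection{Approximate Strong Revenue Monotonicity}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $0<\epsilon\le1$ and $D\succeq\tD$, and let $\X$ be arbitrary.
\begin{enumerate}
\item[(a)] If the distributions are $\epsilon$-close, then $\Loss\le\epsilon^2\le\epsilon$.
\item[(b)] If they are uniformly $\epsilon$-close, then $\Loss\le\sqrt{nk}\cdot\epsilon$.
\item[(c)] If they are uniformly $\epsilon$-close and the auction never serves a negative virtual value, as is the case when $\X$ is downward-closed, then $\Loss\le\sqrt{n/k}\cdot\epsilon$.
\end{enumerate}
\end{theorem}

By (F3), the function $x_i\varphi_i-p_i$ has mean zero under $(\tD_i,D_{-i})$, and $M(\tD)=V(\tD)$. Since $V-M=\sum_i(x_i\varphi_i-p_i)$, we obtain
\begin{equation}
\label{eq:loss}
\Loss=\sum_i\Delta_i(x_i\varphi_i-p_i)-\big(V(D)-V(\tD)\big) .
\end{equation}

\paragraph{Nonnegative Virtual Values.}
We begin with the case to which the argument of~\cite{CHMY} applies. Here we can discard the payments and the last term of Eqn.~\eqref{eq:loss}, and the next lemma bounds what remains.

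\begin{lemma}
\label{lem:first}
Let $f_i:[0,1]^n\to[0,1]$ be nondecreasing in $v_i$ for each $i$, with $\sum_if_i\le k$. Then $\sum_i\Delta_if_i\le\sum_i\sup h_i$. Under Eqn.~\eqref{eq:close}, also $\sum_i\Delta_if_i\le\sqrt{nk\beta}$.
\end{lemma}

\begin{proof}
Draw $v_{-i}\sim D_{-i}$ and a uniform $s\in[0,1]$, and let $J$ be the initial interval $\{v_i:f_i(v)\le s\}$. Then $\Delta_if_i=\E[\tD_i(J)-D_i(J)]\le\sup h_i$. Under Eqn.~\eqref{eq:close}, Jensen's inequality gives $\Delta_if_i\le\E\sqrt{\beta(1-D_i(J))}\le\sqrt{\beta f_i(D)}$. Sum over $i$ and use Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Monotonicity gives $\Delta_ip_i\ge0$ and $V(D)\ge V(\tD)$, so $\Loss\le\sum_i\Delta_i(x_i\varphi_i)$. By assumption $x_i\varphi_i=x_i\max\{\varphi_i,0\}$, which lies in $[0,x_i]$ and is nondecreasing in $v_i$. Lemma~\ref{lem:first} gives $\Loss\le n\epsilon/\sqrt{nk}$.
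\end{proof}

For $\epsilon$-close distributions, the same lines give $\Loss\le\sqrt{nk\beta}=\epsilon$. This already proves both (A) and (B) for downward-closed constraints.

\paragraph{Arbitrary Constraints.}
Now $x_i\varphi_i$ need be neither bounded nor monotone, so we keep the terms that we discarded above. The first lemma says that when a bidder raises its bid, its extra payment covers the virtual welfare that the others lose.

\begin{lemma}
\label{lem:externality}
The function $g_i=p_i+\sum_{j\ne i}x_j\varphi_j$ is nondecreasing in $v_i$. Consequently,
\begin{equation}
\label{eq:vcg}
\Loss\le\sum_i\Delta_iV-\big(V(D)-V(\tD)\big) .
\end{equation}
\end{lemma}

\begin{proof}
Fix $v_{-i}$, raise $v_i$ from $a$ to $b$, and let $\xi\ge0$ be the increase in $x_i$. By truthfulness at $a$, the payment rises by at least $a\xi$. Since the new allocation maximizes virtual welfare at $b$, the sum $\sum_{j\ne i}x_j\varphi_j$ falls by at most $\varphi_i(b)\xi\le b\xi$. Thus $g_i(b)-g_i(a)\ge-(b-a)\xi$. Apply this to $N$ equal subintervals of $[a,b]$ and add. The increases in $x_i$ total at most $1$, so $g_i(b)-g_i(a)\ge-(b-a)/N$, which tends to $0$.

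As $g_i=V-(x_i\varphi_i-p_i)$, we get $\Delta_i(x_i\varphi_i-p_i)\le\Delta_iV$. Substitute this into Eqn.~\eqref{eq:loss}.
\end{proof}

The right side of Eqn.~\eqref{eq:vcg} compares changing the bidders separately with changing them together. It therefore depends only on the mixed second derivatives of $W$, and convexity bounds those by the pure ones.

\begin{lemma}
\label{lem:second}
Under Eqn.~\eqref{eq:close}, we have $\sum_i\Delta_iV-\big(V(D)-V(\tD)\big)\le nk\beta$.
\end{lemma}

\begin{proof}
Let $F_i$ and $\tF_i$ be the CDFs of $\varphi_i(v_i)$ under $D_i$ and $\tD_i$, and let $H_i=\tF_i-F_i\ge0$. All integrals over virtual values below range over $(-\infty,1]$. The sets $\{v:\varphi_i(v)\le a\}$ are initial intervals, so Eqn.~\eqref{eq:close} and (F1) give
\begin{equation}
\label{eq:virtual}
H_i^2\le\beta\,\tF_i(1-F_i) , \qquad \int\tF_i(a)\,da=1-\varphi_i(\tD_i)\le1 .
\end{equation}
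Convolving $W$ with a smooth density on $[-\eta,\eta]^n$ changes it by at most $k\eta$ everywhere. We may thus assume that $W$ is smooth and convex, with bounded second derivatives $W_{ij}$, and with first derivatives satisfying $W_i\ge0$ and $\sum_iW_i\le k$.

Let $F^t$ be the product of the mixtures $F_i^t=tF_i+(1-t)\tF_i$, and let $w(t)=W(F^t)$, a polynomial in $t$. By the product rule, the quantity in the lemma equals
\[
w'(1)-w(1)+w(0)=\int_0^1t\,w''(t)\,dt .
\]
It suffices to show that $t\,w''(t)\le nk\beta$. Using $f(F_i)-f(\tF_i)=\int H_if'$ in two coordinates, we have
\[
w''(t)=\sum_{i\ne j}\E_{z\sim F^t}\iint H_i(a)H_j(b)\,W_{ij}(a,b,z_{-ij})\,da\,db ,
\]
where the sum is over ordered pairs. Convexity gives $W_{ij}\le\sqrt{W_{ii}W_{jj}}$. By Eqn.~\eqref{eq:virtual} and the AM--GM inequality, the integrand is at most
\[
\frac\beta2\Big[\big(1-F_i(a)\big)\tF_j(b)\,W_{ii}+\big(1-F_j(b)\big)\tF_i(a)\,W_{jj}\Big] .
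\]
The two terms contribute equally to the sum, so we keep the first and double it. Since $t(1-F_i)\le1-F_i^t$, with the other coordinates fixed we have
\[
t\int\big(1-F_i(a)\big)W_{ii}(a,\cdot)\,da\;\le\;\E_{z_i\sim F_i^t}\int_{-\infty}^{z_i}W_{ii}(a,\cdot)\,da\;\le\;\E_{z_i\sim F_i^t}W_i(z_i,\cdot) .
\]
Therefore
\[
t\,w''(t)\;\le\;\beta\sum_j\int\tF_j(b)\,\E_{z\sim F^t}\sum_{i\ne j}W_i(b,z_{-j})\,db\;\le\;\beta k\sum_j\int\tF_j(b)\,db\;\le\;nk\beta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Lemmas~\ref{lem:externality} and~\ref{lem:second} give $\Loss\le nk\beta$. Take $\beta=\epsilon^2/(nk)$ for (a), and $\beta=\epsilon/\sqrt{nk}$ for (b).
\end{proof}

\begin{remark}
Theorem~\ref{thm:example} shows that (b) is tight up to a constant factor when $k=n$ and $\epsilon=1$. The order $\epsilon^2$ in (a) is also optimal. Take two bundled bidders whose values are $0$ with probability $q$ and $1$ otherwise, where $q=\frac12+\frac\epsilon{32}$ under $\tD$ and $q=\frac12-\frac\epsilon{16}$ under $D$. These distributions are $\epsilon$-close. The auction serves the bundle unless both values are $0$, and earns $2q(1-q)$. Hence $\Loss=3\epsilon^2/512$.
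\end{remark}

\subsection{Exact Monotonicity and Matroids}
\label{sec:matroid}

Eqn.~\eqref{eq:vcg} also gives a short route to the characterization of exact monotonicity.

\begin{theorem}[\cite{DHP} and {\cite[Theorem~3.3]{CHMY}}]
A downward-closed set system satisfies strong revenue monotonicity if and only if it is a matroid.
\end{theorem}

\begin{proof}
For a matroid with rank function $r$, the greedy algorithm gives $W(z)=\int_0^\infty r(\{i:z_i>s\})\,ds$. For $\tilde S\subseteq S$, submodularity gives $\sum_{i\in S\setminus\tilde S}(r(S)-r(S-i))\le r(S)-r(\tilde S)$. Integrating over $s$, for $\tilde z\le z$ we get
\[
\sum_i\big(W(z)-W(\tilde z_i,z_{-i})\big)\le W(z)-W(\tilde z) .
\]
Couple $D_i$ and $\tD_i$ monotonically, independently across bidders, and take expectations. The right side of Eqn.~\eqref{eq:vcg} is then at most $0$.

For a non-matroid we use a standard exchange argument (cf.\ \cite[Chapter~39]{Schrijver}). Choose feasible sets with $|S'|<|S|$ such that no element of $S\setminus S'$ can be added to $S'$, and with $|S'\setminus S|$ minimum. By downward-closedness there is some $A\in S'\setminus S$. Let $T=S'-A$. By minimality, $T$ can be augmented twice from $S$, by elements $B$ and $C$. Thus $T+A$ and $T+B+C$ are feasible, while $T+A+B$ and $T+A+C$ are not.

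Measure values in units of $1/12$. In both distributions, members of $T$ have value $12$, bidder $A$ has value $3$, and all bidders outside $T+A+B+C$ have value $0$. Under $D$, bidders $B$ and $C$ have value $4$. Under $\tD$, each has value $4$ with probability $1/5$ and value $1$ otherwise, with virtual values $4$ and $1/4$.

The auction always serves $T$, since $12>3+4+4$. If one of $B$ and $C$ bids $4$ and the other bids at least $1$, it serves both and rejects $A$. So under $D$ each of them pays at most $1$, and $M(D)\le12|T|+2$. But $T+A$ is feasible, so $M(\tD)=V(\tD)\ge12|T|+3$.
\end{proof}

\section{Application in Sample Complexity}
\label{sec:samples}

From $N$ i.i.d.\ samples of $D$, Guo, Huang, and Zhang \cite[Lemmas~5--7]{GHZ} construct a \emph{dominated empirical} product distribution $\tD$. With $L=\ln(2nN/\delta)$, they show that with probability at least $1-\delta$, for all $i$ and pointwise,
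\[
0\le\tD_i-D_i\le\sqrt{8D_i(1-D_i)L/N}+7L/N .
\]
Combined with our lemmas, this recovers the bound $O(\frac{nk}{\epsilon^2}\log\frac{nk}{\epsilon\delta})$ of \cite[Theorem~4.1]{CHMY}.

\begin{theorem}
Let $\X$ be downward-closed, $0<\epsilon\le1$, and $N\ge128\,nkL/\epsilon^2$. With probability at least $1-\delta$, Myerson's auction for the dominated empirical distribution satisfies $M(D)\ge\OPT(D)-\epsilon$.
\end{theorem}

\begin{proof}
On the above event, Eqn.~\eqref{eq:close} holds with $\beta=32L/N\le\epsilon^2/(4nk)$. Lemmas~\ref{lem:externality} and~\ref{lem:second} give $M(D)\ge\OPT(\tD)-\epsilon^2/4$.

It remains to show that $\OPT(\tD)\ge\OPT(D)-\epsilon/2$. Let $(x^*,p^*)$ be Myerson's auction for $D$. Given bids $\tilde v$, draw $v_i\ge\tilde v_i$ independently for each $i$, using the monotone coupling of $\tD_i$ and $D_i$. Give bidder $i$ the allocation $x_i^*(\tilde v_i,v_{-i})$ at the price $p_i^*(\tilde v_i,v_{-i})$. This auction is truthful because $v_{-i}$ does not depend on bidder $i$'s bid. It is feasible because its allocation is at most $x^*(v)$. Its revenue on $\tD$ is $\OPT(D)-\sum_i\Delta_ip_i^*$, and Lemma~\ref{lem:first} bounds the last sum by $\sqrt{nk\beta}\le\epsilon/2$.
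\end{proof}

\begin{thebibliography}{11}

\bibitem{ADK}
M.~Arsenis, O.~Drosis, and R.~Kleinberg. Revenue monotonicity under misspecified bidders. arXiv:2007.10602, 2020.

\bibitem{AM}
L.~M. Ausubel and P.~R. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem{BCD}
J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. arXiv:1911.02146, 2019.

\bibitem{CCPV}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem{CHMY}
Z.~Chen, Z.~Huang, D.~Majdi, and Z.~Yan. Strong revenue (non-)monotonicity of single-parameter auctions. arXiv:2205.08062, 2022. Statement numbers refer to the second version.

\bibitem{CR}
R.~Cole and T.~Roughgarden. The sample complexity of revenue maximization. In \emph{STOC}, 2014.

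\bibitem{DHP}
N.~R. Devanur, Z.~Huang, and C.-A. Psomas. The sample complexity of auctions with side information. In \emph{STOC}, 2016. Corrected version: arXiv:1511.02296v5.

\bibitem{DRS}
S.~Dughmi, T.~Roughgarden, and M.~Sundararajan. Revenue submodularity. \emph{Theory of Computing}, 8:95--119, 2012.

\bibitem{GHZ}
C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. In \emph{STOC}, 2019. arXiv:1904.04962.

\bibitem{Myerson}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{Schrijver}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
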